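# Reachability of Quantum Consensus with Nearly Cubic Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when switching among finitely many quantum channels on an $n$-dimensional space, $n\ge2$, can erase the initial condition asymptotically. We prove that if some switching sequence does so, then a periodic one of period at most $9n^3\log_2 n$ does so too. If in addition the Kraus operators have no nontrivial common invariant subspace, then some product of at most that length satisfies Doeblin's condition, the quantum form of having a positive column. Up to the logarithm, this extends to quantum channels the cubic bound known for stochastic matrices and synchronizing automata. The proof rests on a theorem about elements of small rank in the powers of a space of matrices. For sets without a nontrivial invariant subspace, we also show that the only obstructions to consensus are a noiseless subsystem and a non-synchronizing classical automaton.

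## I. Introduction

In a consensus system, agents repeatedly replace their values by weighted averages. When the controller may choose the averaging matrix from a finite list, one wants to know whether agreement can be reached, and how complicated the schedule has to be. Chevalier, Hendrickx and Jungers [1] answered both questions with automata theory. Agreement is reachable exactly when some product has a positive column, and there is then such a product of length $O(n^3)$.

Consensus systems have a noncommutative version [2], in which vectors become Hermitian matrices and stochastic matrices become quantum channels. Write $M_n$ for the complex $n\times n$ matrices. A *channel* is a map
$$\Phi(X)=\sum_j K_jXK_j^*,\qquad \sum_jK_j^*K_j=I .$$
The $K_j\in M_n$ are its *Kraus operators*, and its adjoint is $\Phi^*(X)=\sum_jK_j^*XK_j$. The system we study is
$$X(t+1)=\Phi^*_{\sigma(t)}(X(t)),\qquad X(0)=X_0. \tag{1}$$

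**Problem 1.** Let $M=\{\Phi_1,\dots,\Phi_m\}$ be a set of channels on $M_n$, with $n\ge2$. Is there a switching sequence $\sigma$ under which System (1) converges to a multiple of $I$ from every Hermitian $X_0$?

Our main result is that a positive answer is always witnessed by a periodic sequence of period $O(n^3\log n)$. The bound depends neither on the number of channels nor on their entries.

The classical argument does not carry over. It selects one positive entry in each row, which turns the stochastic matrices into an automaton, and then merges states one at a time. Only $n-1$ mergers are needed, because merged states coincide. A channel may instead turn two orthogonal states into states that merely overlap, and overlapping is not transitive. Counting overlaps gives $O(n^4)$. To do better, we construct a short product that has a Kraus operator of rank one, and use it to turn overlaps into true mergers.

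### A. Synchronizing Automata and Quantum Channels

A word *synchronizes* a finite semi-automaton if it sends all states to the same state. Černý [3] found strongly connected examples that need $(n-1)^2$ letters. The upper bound $(n^3-n)/6$ is due to Pin and Frankl [4]. Its constant has been improved, recently to about $0.111$ [5], but no bound $O(n^{3-\varepsilon})$ is known. The published bound on the shortest period of a convergent sequence of stochastic matrices is also cubic [6].

For channels, the shortest word that resets the system *exactly* can be arbitrarily long in fixed dimension [7], [8]. The asymptotic notion used in [1] is therefore the one for which a bound can be expected. For the powers of a *single* channel, bounds are given by the quantum Wielandt inequality [9], [10] and by results on scrambling times [11]. These do not say how to choose among several channels. We know of no earlier polynomial bound for that question.

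Two ingredients of our proof come from that literature. Padding a product with a non-nilpotent matrix, in order to compare products of different lengths, is used in [9]. Trading rank against length is due to Pappacena [12] and Shitov [13], and is used in [10].

### B. Equivalent Problems and Applications

Problem 1 is the same as asking whether some sequence of the channels makes a quantum system forget its initial state. It is also equivalent to almost sure convergence under independent random switching (Proposition 1). Convergence theorems for random products of channels usually assume that some product is strictly positive [14]. For independent choices from a finite set, our criteria are necessary and sufficient.

### C. Outline

Call $M$ *irreducible* if its Kraus operators have no common invariant subspace other than $0$ and $\mathbb C^n$. Section II collects known facts. Section III gives equivalent forms of Problem 1 and a polynomial-time test. In Sections IV–VI we obtain:

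- for every space $T\subseteq M_r$ of dimension at least two, a nonzero matrix of rank at most $r/\sqrt{t+1}$ in some power $T^t$ with $t\ge1$ (Theorem 3);
- a positive-column word of length at most $9n^3\log_2n$ for every irreducible set that can reach consensus (Theorem 4);
- a convergent sequence of period at most $9n^3\log_2n$ for every set that can reach consensus (Theorem 5);
- for irreducible sets, a criterion in terms of a classical semi-automaton with at most $n$ states (Theorem 6).

## II. Classical Results on Channels and Automata

A product of spaces of matrices always means the linear span of the products, and $T^0=\mathbb CI$. A *state* is a positive semidefinite matrix of trace one. A *constant channel* is a map $\Theta_\pi(X)=\operatorname{tr}(X)\pi$ with $\pi$ a state.

The *Kraus space* of a channel is the span of its Kraus operators. It can be identified with the range of the Choi matrix. The columns of the square root of the Choi matrix form a list of Kraus operators that depends continuously on the channel [15].

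For a word $w=w_l\dots w_1$ over $\{1,\dots,m\}$, put $\Phi_w=\Phi_{w_l}\circ\dots\circ\Phi_{w_1}$, and let $S_w$ be its Kraus space. Then $S_{uw}=S_uS_w$, and the elements of $S_w$ have no common kernel.

Let $\tau(\Phi)\le1$ be the norm of $\Phi$ on traceless Hermitian matrices, for the trace norm. It is submultiplicative. It is attained at a difference of two orthogonal pure states, so
$$\tau(\Phi_w)=1\iff S_w\psi\perp S_w\psi'\ \text{ for some nonzero }\psi,\psi'. \tag{2}$$
By duality, $\Phi^*$ multiplies the spread $\lambda_{\max}(X)-\lambda_{\min}(X)$ by at most $\tau(\Phi)$. Along System (1), $\lambda_{\max}$ never increases and $\lambda_{\min}$ never decreases. The system therefore converges to consensus whenever the spread tends to zero.

**Definition 1 (Positive column).** A word $w$ is *positive-column* if there is a unit vector $\varphi$ such that $\varphi\chi^*\in S_w$ for all $\chi\in\mathbb C^n$.

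By comparing Choi matrices, this is Doeblin's condition: $\Phi_w=\varepsilon\Theta_{\varphi\varphi^*}+(1-\varepsilon)\Psi$ for some channel $\Psi$ and some $0<\varepsilon<1$. It implies $\tau(\Phi_w)\le1-\varepsilon$.

A stochastic matrix $A$ defines the channel with Kraus operators $\sqrt{A_{ij}}\,e_je_i^*$. For such channels, Definition 1 says that $A_{w_1}\cdots A_{w_l}$ has a positive column. For the matrices of a semi-automaton, it says that the word is synchronizing. Irreducibility means strong connectivity. The result that we extend is the following.

**Theorem 1 (Chevalier, Hendrickx, Jungers [1]).** If some product of a finite set of $n\times n$ stochastic matrices has a positive column, then a product of length at most $(n^3-n)/6$ has one.

We need the Perron–Frobenius theorem for completely positive maps in the following form.

**Theorem 2 (Evans, Høegh-Krohn [16]; see [15, Ch. 6]).** Let $T\ne0$ be a space of operators acting irreducibly on a finite-dimensional complex space $Z$. There is a decomposition $Z=\bigoplus_{s\in\mathbb Z/p}Z_s$ with $TZ_s\subseteq Z_{s+1}$ such that, for all large $t$, the space $T^t$ consists of all operators that map each $Z_s$ into $Z_{s+t}$.

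To obtain this from the usual statement, take a basis of $T$. After a similarity and a rescaling, it is a list of Kraus operators of an irreducible channel $\Phi$. The usual statement gives the decomposition, and says that $\Phi^t(X)-\sum_s\operatorname{tr}(P_sX)\pi_{s+t}\to0$. Here $P_s$ is the orthogonal projection onto $Z_s$, and $\pi_s$ is a state with range $Z_s$. Lower semicontinuity of the rank of the Choi matrix then gives the description of $T^t$.

The last tool is a standard bound on shortest products.

**Lemma 1.** Let $C_1,\dots,C_s$ be $N\times N$ matrices and let $Y=EC_1\cdots C_sF$. Suppose that deleting any nonempty block of consecutive factors $C_i$ makes the product zero. Then $(s+1)\operatorname{rank}Y\le N$.

*Proof.* Consider the block matrix whose $(i,j)$ block is $(EC_1\cdots C_i)(C_{j+1}\cdots C_sF)$, for $0\le i,j\le s$. It factors through $\mathbb C^N$. Its blocks vanish for $i<j$ and equal $Y$ for $i=j$. ∎

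## III. From Consensus to Contracting Products

This section uses only continuity and dimension counts. It gives the decision procedure and a first, quartic, bound.

**Lemma 2.** Suppose that a constant channel $\Theta_\pi$ is a limit of products from $M$, and let $\varphi\ne0$ be in the range of $\pi$. Then there is a sequence of words $w(t)$ such that every matrix $\varphi\chi^*$ is a limit of matrices from $S_{w(t)}$. If $M$ is irreducible, there is a vector with this approximation property outside any given proper subspace.

*Proof.* The Kraus space of $\Theta_\pi$ contains all $\varphi\chi^*$, and Kraus operators can be chosen continuously. If $K\in S_v$, then $K\varphi$ has the same property for the words $v\,w(t)$. In the irreducible case the vectors $K\varphi$ span $\mathbb C^n$. ∎

Put $O_w=S_w^*S_w$. This is the noncommutative confusability graph of $\Phi_w$ [17]. It records which pairs of inputs have been made to overlap.

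**Proposition 1.** The following are equivalent.

1. The answer to Problem 1 is positive.
2. Some constant channel is a limit of products from $M$.
3. $\sum_wO_w=M_n$.
4. Some word $w$ of length at most $(n^2-1)^2$ has $\tau(\Phi_w)<1$.
5. System (1) almost surely converges to consensus from every $X_0$ when the $\sigma(t)$ are i.i.d. and each letter has positive probability.

*Proof.* *1 ⇒ 2:* The limit of $X(t)$ has the form $\operatorname{tr}(\pi X_0)I$ for a state $\pi$. The corresponding products converge to $\Theta_\pi$.

*2 ⇒ 3:* The matrices $(\varphi\chi^*)^*(\varphi\chi'^*)$ span $M_n$. By Lemma 2, $O_{w(t)}=M_n$ for large $t$.

*3 ⇒ 4:* Let $\Omega_t=\sum_{|u|\le t}O_u$. Then
$$\Omega_0=\mathbb CI,\qquad \Omega_{t+1}=\Omega_t+\sum_{\ell=1}^m S_\ell^*\,\Omega_t\,S_\ell. \tag{3}$$
The sequence is constant after its first repetition, so $\Omega_{n^2-1}=M_n$. Since $I\in O_u$, we have $O_{uw}=S_w^*O_uS_w\supseteq O_w$. Moreover,
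$$\sum_{|u|\le n^2-1}O_{uw}=S_w^*M_nS_w=M_n .$$
So whenever $O_w\ne M_n$, at most $n^2-1$ further letters increase its dimension. After at most $n^2-1$ such steps $O_w=M_n$, and (2) gives $\tau(\Phi_w)<1$.

*4 ⇒ 5 ⇒ 1:* Almost surely $\Phi_w^*$ is applied on infinitely many disjoint time intervals, so the spread tends to zero. Any such sequence answers Problem 1. ∎

If the Kraus operators have entries in $\mathbb Q(i)$, recursion (3) decides Problem 1 in polynomial time. Indeed, one can maintain a basis made of products of at most $2n^2$ Kraus operators and their adjoints. A related test for semigroups with constant spectral radius is given in [18].

**Example 1.** Let $n=2$. Let $\Phi_1$ erase the off-diagonal entries, and let $\Phi_2$ be conjugation by $\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Then $S_{121}=M_2$, so $121$ is positive-column. Every shorter word keeps some pair of pure states orthogonal. Thus the exact value $(n-1)^2$ of the Černý conjecture does not extend to channels.

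## IV. Products of Small Rank

This section is pure linear algebra.

**Theorem 3.** Let $T\subseteq M_r$ be a linear space of dimension at least two. There are $t\ge1$ and a nonzero $Y\in T^t$ such that
$$(t+1)(\operatorname{rank}Y)^2\le r^2 .$$

If $I\in T$, this is easy. Take a non-scalar element of $T$, and delete a suitable linear factor from its minimal polynomial. In general, products of different lengths cannot be combined. We then replace the minimal polynomial by a minimal product of ideals. The absence of a constant factor in Theorem 3 matters, because we will apply it about $\log n$ times in succession.

We may assume that $T$ is spanned by two independent matrices. They make $\mathbb C^r$ a module over the free algebra $\mathcal F=\mathbb C\langle a,b\rangle$, and homogeneous polynomials of degree $t$ act as elements of $T^t$. All modules below are finite-dimensional, and $(x)$ denotes the two-sided ideal generated by $x$.

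**Definition 2 (Frame).** A *frame of size* $d\ge1$ consists of an ideal $\mathcal I$ and homogeneous polynomials $x_1,\dots,x_d$, called *targets*, such that:

- **(F1)** $\mathcal I$ is generated by homogeneous polynomials of degrees between $1$ and $d^2$, called *relations*;
- **(F2)** $\sum_h(\deg x_h+1)\le d^3$;
- **(F3)** on every module $V$ with $\mathcal IV=0$, the ranks of $x_1,\dots,x_d$ sum to at most $\dim V$.

The *nilpotent frame* of size $d$ has the single relation $a^d$, and all its targets equal $a^{d-1}$. For this frame, (F3) follows from the Jordan form. We now attach a frame to each simple module on which $a$ is not nilpotent.

**Lemma 3.** Let $T$ be a space of operators on $Z$, let $A\in T$, and let $W'\ne0$ be a subspace with $AW'=W'$. The spaces
$$F_t=T^t|_{W'}\,(A|_{W'})^{-t}\subseteq\operatorname{Hom}(W',Z)$$
increase with $t$. If their union has dimension $\delta$, then $\dim F_t\ge\min(t+1,\delta)$.

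*Proof.* Since $T^tA\subseteq T^{t+1}$, we have $F_t\subseteq F_{t+1}$. Since $F_{t+1}=TF_t(A|_{W'})^{-1}$, the sequence is constant after its first repetition. Finally, $\dim F_0=1$. ∎

**Lemma 4.** Let $Z$ be a simple module of dimension $d$ on which $a$ is not nilpotent. Let $\mathcal I$ be generated by the homogeneous polynomials of degrees $1,\dots,d^2$ that vanish on $Z$. There are targets $x_1,\dots,x_d$ that make $\mathcal I$ a frame of size $d$, and such that each ideal $\mathcal I+(x_h)$ contains a power of $a$.

We call these *simple frames*.

*Proof.* In this proof, $A$ is the action of $a$ on $Z$, and $T$ is the span of the actions of $a$ and $b$. Write $Z=N\oplus W$, where $A$ is nilpotent on $N$ and invertible on $W$. Put $c=\dim N$ and $f=\dim W\ge1$. Thus $A^c$ has kernel $N$ and range $W$.

*Step 1: operators of rank one.* Take the decomposition of Theorem 2. We have $W=\bigoplus_s(W\cap Z_s)$, and $A$ permutes these summands cyclically, so each has dimension $f/p$. Apply Lemma 3 with $W'=W$. By Theorem 2, the union of the $F_t$ is $\bigoplus_s\operatorname{Hom}(W\cap Z_s,Z_s)$. Its dimension is
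$$\delta=fd/p,$$
and it equals $F_{\delta-1}$. The same argument applies to the transposes. We obtain three facts:

- **(a)** if $0\ne z\in Z_s$, then $T^{\delta-1}A^c$ contains an operator of rank one with range $\mathbb Cz$;
- **(b)** if $\zeta\ne0$ is a linear form vanishing on all but one of the $Z_s$, then $A^cT^{\delta-1}$ contains an operator of rank one with kernel $\ker\zeta$;
- **(c)** $A^cT^{\delta}=A^{c+1}T^{\delta-1}$.

*Step 2: if $y$ is homogeneous and $a^cy$ vanishes on $Z$, then $a^cy\in\mathcal I$.* The identities expressing (c) have degree $c+\delta\le d^2$, so they hold modulo $\mathcal I$. Applying them repeatedly gives
$$a^cy\equiv a^j\,a^cy'\pmod{\mathcal I}$$
for some $j\ge0$ and some homogeneous $y'$ of degree less than $\delta$. Since $A$ is injective on $W$, the polynomial $a^cy'$ vanishes on $Z$. Its degree is at most $d^2$, so it lies in $\mathcal I$.

*Step 3: a triangular system.* We will choose a basis $z_1,\dots,z_d$, with flag $G_h=\operatorname{span}(z_1,\dots,z_h)$, and homogeneous polynomials $L_h,R_h$ such that
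$$R_hZ\subseteq G_h,\qquad R_hZ\not\subseteq G_{h-1},\qquad L_hG_{h-1}=0,\qquad L_hz_h\ne0, \tag{4}$$
and such that $L_h\in a^c\mathcal F$ for $h\ge2$. The targets are $x_h=L_hR_h$.

Suppose this has been done. For $h'<h$, Step 2 gives $L_hR_{h'}\in\mathcal I$. On a module $V$ annihilated by $\mathcal I$, the block matrix $(L_hR_{h'})_{h,h'}$ is therefore triangular. It factors through $V$, which proves (F3).

By (4), $x_h$ is nonzero on $Z$. By Theorem 2, the spaces $T^ix_hT^j$ with $i+j+\deg x_h=t$ span $T^t$ when $t$ is large. So $(x_h)$ contains a homogeneous $y$ of degree $t$ that agrees with $a^t$ on $Z$. Step 2, applied to $a^t-y$, gives $a^{c+t}\in\mathcal I+(x_h)$.

It remains to satisfy (4) within the degree budget (F2).

*Step 4: the case $p\ge2$.* Choose each basis vector in some $Z_s$. Take $R_h$ from (a) with $z=z_h$, and take $L_h$ from (b) with $\zeta$ the $h$-th coordinate form. Then
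$$\deg x_h+1=2\delta+2c-1\le fd+2c\le d^2,$$
because $d\ge2$.

*Step 5: the case $p=1$.* Here $\delta=fd$, and $T^t=\operatorname{End}(Z)$ for large $t$. Let $z_1,\dots,z_c$ be a basis of $N$. Complete it by a basis of $W$ such that each $W_i=\operatorname{span}(z_{c+1},\dots,z_{c+i})$ is invariant under $A$.

For $h\le c$, choose $L_h$ and $R_h$ as in Step 4, except that $L_1=1$.

Now let $h=c+i$ with $1\le i\le f$. Lemma 3 with $W'=W_i$ shows that $T^{id-1}$ restricts onto $\operatorname{Hom}(W_i,Z)$. Hence some homogeneous $y$ of degree $id-1$ kills $W_{i-1}$ and fixes $z_h$. Put $L_h=a^cya^c$.

Let $q:Z\to Z/G_{h-1}$ be the quotient map. Apply Lemma 3 to the transposes, with $W'$ the annihilator of $G_{h-1}$. This gives
$$\dim\big(qT^{(f-i)d}\big)\ge(f-i)d+1>\dim\operatorname{Hom}(Z,Z/G_h).$$
So some homogeneous $R_h$ of degree $(f-i)d$ is nonzero modulo $G_{h-1}$ and zero modulo $G_h$. Then (4) holds, and $\deg x_h+1=fd+2c$.

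If $c=0$, the sum in (F2) equals $d^3$. If $c\ge1$, it equals
$$f(fd+2c)+c(2fd+2c-1)-(fd+c-1)=d^3-d(c^2-2c+f)-(2c-1),$$
which is at most $d^3$. ∎

*Proof of Theorem 3.* Let $V=\mathbb C^r$. Each composition factor of $V$ is annihilated by the ideal of a nilpotent or a simple frame. So there is a sequence of such frames whose ideals satisfy
$$\mathcal I_1\mathcal I_2\cdots\mathcal I_l\,V=0. \tag{5}$$
Among all sequences of nilpotent and simple frames satisfying (5), choose one with the fewest simple frames. Subject to this, minimize the total size of the nilpotent frames. Let the $k$-th frame have size $d_k$ and targets $x_{k,h}$. Put $\Delta=\sum_kd_k$.

*Claim 1: if $\mathcal I_k$ is replaced by $(x_{k,h})$, the left side of (5) becomes nonzero.*

Otherwise (5) would hold with $\mathcal I_k+(x_{k,h})$ in place of $\mathcal I_k$. If the frame is simple, Lemma 4 would let us replace it by a nilpotent one. If it is nilpotent, we could reduce its size by one, or delete it if its size is one. Each case contradicts minimality.

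By Claim 1, for each $(k,h)$ there is a nonzero operator on $V$ of the form
$$Y_{k,h}=y_1g_1y_2g_2\cdots g_{l-1}y_l .$$
Here $y_k=x_{k,h}$, each other $y_j$ is a relation of the $j$-th frame, and the $g_j$ are monomials. Choose the monomials with the least possible total degree.

*Claim 2: $\sum_{k,h}\operatorname{rank}Y_{k,h}\le r$.*

Put $V_k=\mathcal I_{k+1}\cdots\mathcal I_lV$, so that $0=V_0\subseteq\dots\subseteq V_l=V$. The part of $Y_{k,h}$ to the right of $y_k$ maps $V$ into $V_k$. The part to its left kills $V_{k-1}$. Hence $\operatorname{rank}Y_{k,h}$ is at most the rank of $x_{k,h}$ on $V_k/V_{k-1}$. This module is annihilated by $\mathcal I_k$. Apply (F3) and sum over $k$.

We now select one of these $\Delta$ operators. Put
$$\xi_{k,h}=\sqrt{\deg x_{k,h}+1}+\Delta-d_k .$$
By (F2) and the Cauchy–Schwarz inequality, $\sum_h\sqrt{\deg x_{k,h}+1}\le d_k^2$. Thus $\sum_{k,h}\xi_{k,h}\le\Delta^2$, and hence $\sum_{k,h}1/\xi_{k,h}\ge1$. By Claim 2, some $Y=Y_{k,h}$ satisfies
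$$D:=\frac r{\operatorname{rank}Y}\ \ge\ \sqrt\omega+e,\qquad\text{where }\ \omega=\deg x_{k,h}+1,\quad e=\sum_{j\ne k}d_j .$$

By Lemma 1, each monomial $g_j$ in $Y$ has degree at most $D-1$. For $j\ne k$ we have $D\ge d_j$, so
$$d_j(D+1)-(d_j^2+D-1)=(d_j-1)(D-d_j)+1>0 .$$
The degree $t$ of $Y$ therefore satisfies
$$t+1\le\omega+\sum_{j\ne k}(d_j^2+D-1)\le\omega+e(D+1)\le\omega+(D-\sqrt\omega)(D+\sqrt\omega)=D^2 .$$

Finally, suppose $t=0$. Then $Y$ is a nonzero scalar, and Claim 2 forces $\Delta=1$. So $V$ is annihilated by a single frame of size one. Both kinds of frames of size one have a nonzero relation of degree one. This contradicts the independence of the two matrices spanning $T$. ∎

## V. Length of Positive-Column Words

We first use Theorem 3 to produce a Kraus operator of rank one. Rank one is reached in few rounds, and in each round the quantity $\text{length}\times\text{rank}^2$ grows by $O(n^2)$.

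**Lemma 5.** Let $M$ be irreducible, with a positive answer to Problem 1. There is a word $z$ of length at most $8n^2\log_2n$ such that $S_z$ contains a matrix of rank one.

*Proof.* Suppose that $S_z$ contains a matrix $K$ of rank $r\ge2$. We construct a word $z'$ and a matrix in $S_{z'}$ of rank $r'$ with
$$1\le r'\le r/\sqrt2,\qquad |z'|\,r'^2\le|z|\,r^2+4n^2. \tag{6}$$
Starting from the empty word and $K=I$, we then reach rank one within $2\log_2n$ rounds, which proves the lemma.

Factor $K=JH$, with $H:\mathbb C^n\to\mathbb C^r$ surjective and $J:\mathbb C^r\to\mathbb C^n$ injective. By Lemma 2, choose $\varphi\notin\ker H$ with the approximation property. The matrices $H\varphi\chi^*J$ form a space of dimension $r$. Hence $\dim HS_uJ\ge2$ for some word $u$.

Take a shortest such $u$, of length $s$. There are two products of Kraus operators along $u$ for which
$$A=HK_s\cdots K_1J,\qquad B=HK'_s\cdots K'_1J$$
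are independent. Let $T=\operatorname{span}(A,B)$, and let $\mu$ be the least rank of a nonzero element of $T$.

*Claim: $s\le2n^2/\mu^2$.*

We can write $A\otimes B-B\otimes A=EC_s\cdots C_1F$, with
$$C_i=(K_i\otimes K_i')\oplus(K_i'\otimes K_i),\qquad E=\begin{pmatrix}H\otimes H&-H\otimes H\end{pmatrix},\qquad F=\begin{pmatrix}J\otimes J\\J\otimes J\end{pmatrix}.$$
Deleting a block of factors gives $A'\otimes B'-B'\otimes A'$, where $A',B'\in HS_{u'}J$ for a shorter word $u'$. These two matrices are dependent, so the result is zero. Lemma 1 gives
$$(s+1)\operatorname{rank}(A\otimes B-B\otimes A)\le2n^2 .$$
Since $\operatorname{rank}A\ge\mu$, there are matrices $E',F'$ with $E'AF'=I_\mu$. After a similarity, $E'BF'$ is triangular, with diagonal entries $\theta_1,\dots,\theta_\mu$. Applying $E'$ and $F'$ to the first tensor factor gives a block triangular matrix with diagonal blocks $B-\theta_iA$. Each block has rank at least $\mu$. So $\operatorname{rank}(A\otimes B-B\otimes A)\ge\mu^2$, and the claim follows.

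If $Y\in T^t$, then $JYH$ has the same rank as $Y$. It lies in $(KS_u)^tK\subseteq S_{z'}$, where $z'=(zu)^tz$. There are two cases.

- If $\mu\le r/\sqrt2$, take $t=1$ and $Y$ of rank $r'=\mu$. Then $|z'|r'^2=(2|z|+s)\mu^2\le|z|r^2+2n^2$.
- If $\mu>r/\sqrt2$, then $s\le4n^2/r^2$. Take $t$ and $Y$ from Theorem 3. Then $r'\le r/\sqrt2$, and $|z'|r'^2\le(t+1)r'^2(|z|+s)\le|z|r^2+4n^2$.

In both cases (6) holds. ∎

**Theorem 4.** Let $M$ be an irreducible set of channels on $M_n$, $n\ge2$. The answer to Problem 1 is positive if and only if $M$ has a positive-column word of length at most $9n^3\log_2n$.

*Proof.* *If:* A positive-column word has $\tau(\Phi_w)<1$, so repeating it gives consensus.

*Only if:* Take $z$ from Lemma 5, with $\varphi\beta^*\in S_z$, $\|\varphi\|=1$ and $\beta\ne0$. For a word $w$, define the subspace
$$C(w)=\{\chi:\varphi\chi^*\in S_w\}.$$
We have $C(z)\ne0$, and we want $C(w)=\mathbb C^n$.

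Suppose $C(w)\ne\mathbb C^n$. Choose $\psi\ne0$ orthogonal to $C(w)$, and $K\in S_w$ with $K\psi\ne0$. Apply Lemma 2 with a vector outside $\beta^\perp$. It yields a word $u$ and $L,L'\in S_u$ such that
$$\beta^*L\varphi\ne0,\qquad\beta^*L'K\psi\ne0 .$$
We may take $L$ and $L'$ to be products of Kraus operators. For a shortest such $u$, Lemma 1 applied to $(\beta\otimes\beta)^*(L\otimes L')(\varphi\otimes K\psi)$ gives $|u|\le n^2-1$.

For $\chi\in C(w)$, the space $S_{zuw}$ contains $(\varphi\beta^*)L(\varphi\chi^*)$, which is a nonzero scalar times $\varphi\chi^*$. It also contains $\varphi\,(\beta^*L'K)$, which does not vanish on $\psi$. Hence $C(zuw)$ strictly contains $C(w)$.

Starting from $w=z$, at most $n-1$ such steps give a positive-column word. Its length is at most $n|z|+(n-1)(n^2-1)\le9n^3\log_2n$. ∎

Irreducibility cannot be dropped from Theorem 4.

**Example 2.** For $0<\lambda<1$, consider the channel with Kraus operators $\operatorname{diag}(1,\lambda)$ and $\sqrt{1-\lambda^2}\,e_1e_2^*$. Its powers converge to a constant channel. The Kraus space of the $t$-th power is spanned by $\operatorname{diag}(1,\lambda^t)$ and $e_1e_2^*$, so no power is positive-column.

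The bound on the period, however, holds for all sets.

**Theorem 5.** Let $M$ be any finite set of channels on $M_n$, $n\ge2$. If the answer to Problem 1 is positive, then System (1) converges to consensus from every $X_0$ under a periodic sequence of period at most $9n^3\log_2n$.

*Proof.* By Theorem 4 we may assume that $M$ is reducible. Let $R$ be a minimal nonzero invariant subspace, so $\dim R\le n-1$. Let $P$ be the orthogonal projection onto $R$. The restrictions of the channels to $R$ form an irreducible set that can reach consensus. Let $w$ be the word given by Theorem 4 for this set, or the empty word if $\dim R=1$.

We construct a word $v$ such that $\Phi_v^*(P)$ is positive definite. Invariance of $R$ gives $\Phi_u^*(P)\succeq P$ for every $u$, and hence $\Phi_{uv}^*(P)\succeq\Phi_v^*(P)$.

Suppose that $\psi\ne0$ is in the kernel of $\Phi_v^*(P)$. Choose $K\in S_v$ with $K\psi\ne0$. Any constant channel that is a limit of products has its value supported on $R$. So Lemma 2 gives a word $u$ with $PS_uK\psi\ne0$, and by Lemma 1 we may take $|u|\le n-1$. Replacing $v$ by $uv$ makes the kernel strictly smaller. Starting from the empty word, we obtain the required $v$ with $|v|\le(n-1)^2$.

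The matrix $\Phi_{wv}^*(I-P)$ lies between $0$ and $I-P$, and its norm is less than one. It is therefore at most $(1-\varepsilon)(I-P)$ for some $\varepsilon>0$. After $j$ applications of $\Phi_{wv}$, every state has weight at most $(1-\varepsilon)^j$ outside $R$. Its distance from the states supported on $R$ thus tends to zero uniformly. On those states $\Phi_{wv}$ is a strict contraction, by the choice of $w$. Hence $\tau(\Phi_{wv}^{2j})\to0$.

Applying $\Phi_{wv}^*$ periodically therefore gives consensus. The period is at most $9(n-1)^3\log_2n+(n-1)^2\le9n^3\log_2n$. ∎

## VI. A Criterion Based on Automata

In [1], an automaton is obtained by deleting entries of the matrices. For channels, one is obtained instead from the observables that suffer no noise.

Let $\mathcal N$ be the set of $X\in M_n$ such that
$$XK=K\Phi_w^*(X)\quad\text{and}\quad X^*K=K\Phi_w^*(X^*)\qquad\text{for all }w\text{ and all }K\in S_w. \tag{7}$$
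This is the common multiplicative domain [19] of the products. For a single channel it is called the decoherence-free algebra, and its structure is described in [20].

**Theorem 6.** Let $M$ be irreducible. There are an integer $k$, a semi-automaton with state set $Q$ and transitions $q\mapsto\ell\cdot q$, and an orthogonal decomposition
$$\mathbb C^n=\bigoplus_{q\in Q}\mathbb C^k\otimes E_q,\qquad\mathcal N=\bigoplus_{q\in Q}M_k\otimes I,$$
with the following properties.

1. Every Kraus operator of $\Phi_\ell$ maps block $q$ into block $\ell\cdot q$. On that block it has the form $U_{\ell,q}\otimes K'$, where the unitary $U_{\ell,q}$ does not depend on the Kraus operator.
2. The answer to Problem 1 is positive if and only if $k=1$ and the semi-automaton is synchronizing.

*Proof.* If $X,Y\in\mathcal N$, then $XYK=K\Phi_w^*(X)\Phi_w^*(Y)$ for $K\in S_w$. Multiplying by $K^*$ and summing over Kraus operators gives $\Phi_w^*(XY)=\Phi_w^*(X)\Phi_w^*(Y)$. So $\mathcal N$ is a unital $*$-algebra, and each $\Phi_w^*$ is a $*$-homomorphism on it.

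For $K\in S_\ell$ and $L\in S_w$, we have
$$K\Phi_\ell^*(X)L=XKL=KL\,\Phi_w^*(\Phi_\ell^*(X)).$$
The matrices $K$ have no common kernel, so they can be cancelled. Thus $\Phi_\ell^*(\mathcal N)\subseteq\mathcal N$.

Write $\mathcal N=\bigoplus_qM_{k_q}\otimes I$. The $q$-th component of $\Phi_\ell^*$ is a representation of $\mathcal N$ of dimension $k_q$. It must vanish on every block with $k_{q'}>k_q$. By (7), the sum of the blocks with the smallest $k_q$ is then an invariant subspace. Irreducibility makes all $k_q$ equal to some $k$.

Each of these representations is now irreducible. It therefore has the form $X\mapsto U_{\ell,q}^*X_{\ell\cdot q}U_{\ell,q}$ for a unique state $\ell\cdot q$. Substituting this in (7) gives property 1. We turn to property 2.

*Only if:* Suppose that $k\ge2$, or that no word is synchronizing. Then, for every $w$, some projection in $\mathcal N$ is mapped by $\Phi_w^*$ to a projection other than $0$ and $I$. Both projections have spread one, so $\tau(\Phi_w)=1$. By Proposition 1, consensus is not reachable.

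*If:* Let $\pi$ be a fixed state of $\frac1m\sum_\ell\Phi_\ell$. Its range is invariant, so $\pi$ is positive definite. For Hermitian $X$, put $g(X)=\operatorname{tr}(\pi X^2)$. Writing $K_{\ell,j}$ for the Kraus operators of $\Phi_\ell$ and expanding the squares, we get
$$g(X)-\frac1m\sum_\ell g(\Phi_\ell^*(X))=\frac1m\sum_{\ell,j}\big\|\big(XK_{\ell,j}-K_{\ell,j}\Phi_\ell^*(X)\big)\pi^{1/2}\big\|_F^2. \tag{8}$$

Fix a Hermitian basis $B_1,\dots,B_{n^2}$ of $M_n$. Let $\Psi$ minimize $\sum_ig(\Psi^*(B_i))$ over the closure of the set of products, which is a compact semigroup. By (8), every $\Psi\Phi_\ell$ is also a minimizer. By induction, so is every $\Psi\Phi_w$.

It follows that the right side of (8) vanishes at every $X=\Phi_w^*(\Psi^*(B_i))$. Applying this one letter at a time shows that each $\Psi^*(B_i)$ satisfies (7). Thus $\Psi^*(M_n)\subseteq\mathcal N$.

If $k=1$ and $w$ is synchronizing, then $\Phi_w^*(\mathcal N)=\mathbb CI$. So $\Psi\Phi_w$ is a constant channel, and Proposition 1 applies. ∎

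For the channels of a strongly connected set of stochastic matrices, (7) forces $\mathcal N$ to be diagonal, so $k=1$. Theorem 6 then says that consensus fails exactly when the agents can be grouped into classes on which the matrices act as a non-synchronizing semi-automaton. This is a counterpart, for positive columns, of the Protasov–Voynov theorem on positive products [21].

## VII. Concluding Remarks

Reachability of consensus for quantum channels is witnessed by schedules of period $O(n^3\log n)$. For irreducible sets, it is also witnessed by positive-column words of that length. Strongly connected semi-automata are a special case of Theorem 4. Its bound therefore cannot go below $(n-1)^2$, and a bound $O(n^{3-\varepsilon})$ would also lower the known exponent for synchronizing automata.

We leave two questions open. The first is whether the logarithm can be removed; it enters only through Lemma 5. The second concerns reducible sets. For these, Theorem 5 gives a nearly cubic period, but our bound on the shortest single product with $\tau<1$ is still the quartic one of Proposition 1.

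## References

[1] P.-Y. Chevalier, J. M. Hendrickx, R. M. Jungers. Reachability of consensus and synchronizing automata. arXiv:1505.00144, 2015.

[2] R. Sepulchre, A. Sarlette, P. Rouchon. Consensus in non-commutative spaces. *IEEE Conference on Decision and Control*, 2010.

[3] J. Černý. Poznámka k homogénnym experimentom s konečnými automatmi. *Mat.-Fyz. Časopis* 14, 1964.

[4] J.-E. Pin. On two combinatorial problems arising from automata theory. *Ann. Discrete Math.* 17, 1983. P. Frankl. An extremal problem for two families of sets. *European J. Combin.* 3, 1982.

[5] Q. Wang, D. Dong. An asymptotic bound of $0.111n^3$ for the reset thresholds of synchronizing automata. arXiv:2612.32328, 2026.

[6] P.-Y. Chevalier, V. V. Gusev, J. M. Hendrickx, R. M. Jungers. Sets of stochastic matrices with converging products: bounds and complexity. arXiv:1712.02614, 2017.

[7] B. Kjos-Hanssen, S. Lakshmanan. Unbounded length minimal synchronizing words for quantum channels over qutrits. arXiv:2603.00861, 2026.

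[8] P. H. Lee, P.-Y. Lee, B. Kjos-Hanssen. Quantum Černý complexity of binary words. arXiv:2609.40154, 2026.

[9] M. Sanz, D. Pérez-García, M. M. Wolf, J. I. Cirac. A quantum version of Wielandt's inequality. *IEEE Trans. Inform. Theory* 56, 2010.

[10] M. Michałek, Y. Shitov. Quantum version of Wielandt's inequality revisited. *IEEE Trans. Inform. Theory* 65, 2019.

[11] S. Singh, M. Rahaman, N. Datta. Zero-error communication under discrete-time Markovian dynamics. *Quantum* 9, 2025.

[12] C. J. Pappacena. An upper bound for the length of a finite-dimensional algebra. *J. Algebra* 197, 1997.

[13] Y. Shitov. An improved bound for the lengths of matrix algebras. *Algebra & Number Theory* 13, 2019.

[14] R. Movassagh, J. Schenker. Theory of ergodic quantum processes. *Phys. Rev. X* 11, 2021.

[15] M. M. Wolf. *Quantum Channels and Operations: Guided Tour*. Lecture notes, 2012.

[16] D. E. Evans, R. Høegh-Krohn. Spectral properties of positive maps on $C^*$-algebras. *J. London Math. Soc.* 17, 1978.

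[17] R. Duan, S. Severini, A. Winter. Zero-error communication via quantum channels, noncommutative graphs, and a quantum Lovász number. *IEEE Trans. Inform. Theory* 59, 2013.

[18] V. Yu. Protasov, A. S. Voynov. Matrix semigroups with constant spectral radius. *Linear Algebra Appl.* 513, 2017.

[19] M.-D. Choi. A Schwarz inequality for positive linear maps on $C^*$-algebras. *Illinois J. Math.* 18, 1974.

[20] R. Carbone, A. Jenčová. On period, cycles and fixed points of a quantum channel. *Ann. Henri Poincaré* 21, 2020.

[21] V. Yu. Protasov, A. S. Voynov. Sets of nonnegative matrices without positive products. *Linear Algebra Appl.* 437, 2012.
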